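\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\rel}[1]{\mathsf{#1}}
\newcommand{\Set}{\mathcal{S}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\cert}{\mathsf{cert}}
\newcommand{\scert}{\mathsf{scert}}
\newcommand{\SCERT}{\mathsf{SCERT}}
\newcommand{\Pos}{\mathsf{Pos}^1}
\newcommand{\Univ}{\mathsf{Univ}^1}
\newcommand{\PTIME}{\mathrm{PTIME}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}

\title{A Dichotomy for First-Order Queries\\ in Weakly-Acyclic Data Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
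\maketitle

\begin{abstract}
The supported solutions of Calautti, Greco, Molinaro and Trubitsyna give a meaning to arbitrary first-order queries in data exchange. In weakly-acyclic settings, the data complexity of query answering is polynomial for positive queries and $\coNP$-complete for some other queries.

We classify all first-order queries. If a query is equivalent to one built by conjunction and disjunction from conjunctive queries with at most one inequality each, then it is tractable in every weakly-acyclic setting. Every other query is $\coNP$-complete in a single weakly-acyclic setting that depends only on the schema of the query. The same boundary separates tractability from $\coNP$-hardness under the GCWA$^*$ semantics and, for monotone queries, under the classical semantics. The proof rests on a preservation theorem for finite databases that extends Rossman's homomorphism preservation theorem. We also classify all sets of full target TGDs. If the set is bounded, then universal queries and Boolean combinations of conjunctive queries are tractable, whatever the source-to-target TGDs and the EGDs are. If it is unbounded, then the negation of a positive query is $\coNP$-complete for suitable source-to-target TGDs and two keys.
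\end{abstract}

\noindent\textbf{Keywords:} Data Exchange, Closed World Assumption, Dichotomy, Preservation Theorems

\section{Introduction}

In data exchange, a source database and a set of dependencies describe many possible target databases, called solutions. A query is answered by the tuples that it returns in all of them. For positive queries and weakly-acyclic dependencies, these \emph{certain answers} can be computed in polynomial time~\cite{FKMP}. For queries with negation they are often useless, since a solution may contain facts that nothing justifies. Several closed-world semantics have been proposed to exclude such solutions~\cite{HLS,Hernich,Onet}.

The \emph{supported solutions} of Calautti, Greco, Molinaro and Trubitsyna~\cite{CGMT} do so while keeping every first-order (FO) query in $\coNP$ in every weakly-acyclic setting. Those authors exhibit a query that attains this bound, observe that it is difficult to read the complexity off the query, and leave the search for tractable settings to future work. This raises the question of how far one can go beyond positive queries without losing their guarantee of polynomial time in all weakly-acyclic settings.

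Under the classical semantics, unions of conjunctive queries with at most one inequality per disjunct have this guarantee~\cite{FKMP}, and some conjunctive query with two inequalities is $\coNP$-complete~\cite{Madry}. Such results do not determine the status of a given query, even a small one.

\begin{example}\label{ex:two}
Let $\rel{City}$ and $\rel{Phone}$ store the cities and the phone numbers of employees, and let
\begin{align*}
c(x)&=\exists y,y'\ \rel{City}(x,y)\wedge\rel{City}(x,y')\wedge y\neq y',\\
p(x)&=\exists z,z'\ \rel{Phone}(x,z)\wedge\rel{Phone}(x,z')\wedge z\neq z'.
\end{align*}
Both $Q_1=(\exists x\,c(x))\wedge(\exists x\,p(x))$ and $Q_2=\exists x\,(c(x)\wedge p(x))$ are conjunctive queries with two inequalities. The first is tractable in every weakly-acyclic setting, because certain answers commute with conjunction. For the second, consider a database $B$ in which Ann has two cities and one phone, and Bob has one city and two phones. Then $Q_2$ is false in $B$. It is true in the direct product $B\times B$, where the pair (Ann, Bob) has two cities and two phones. We will see that this alone makes $Q_2$ $\coNP$-complete in some weakly-acyclic setting.
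\end{example}

We show that, for an FO query, there are only two reasons for hardness: the query is not monotone, or it gains an answer when a database is squared. Let $\Pos$ be the closure, under conjunction and disjunction, of the conjunctive queries with at most one inequality. Our main result (Theorem~\ref{thm:main}) is the following dichotomy in data complexity.

\begin{quote}
For every schema $\RR$ there is a weakly-acyclic setting $\Set_\RR$, without EGDs, such that every FO query over $\RR$ either is equivalent to a query in $\Pos$, and is tractable in every weakly-acyclic setting, or is $\coNP$-complete in $\Set_\RR$.
\end{quote}

Thus, unless $\PTIME=\NP$, the class found in~\cite{FKMP}, closed under conjunction, contains every FO query that is tractable in all weakly-acyclic settings. The query may have any number of quantifier alternations, self-joins, constants and free variables. The boundary also applies to other semantics (Corollaries~\ref{cor:classical} and~\ref{cor:gcwa}). In particular, it gives a decidable dichotomy for the classical certain answers of unions of conjunctive queries with inequalities.

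The main difficulty is to show that a query with neither reason for hardness has the required syntactic form. This is a preservation theorem over finite databases, where most such theorems fail. We prove it by eliminating one block of quantifiers at a time.

By the dichotomy, tractability for non-monotone queries has to come from a restriction of the setting.

\begin{example}
The query $\rel{AllOrd}(x)\wedge\neg\rel{Paid}(x)$ of~\cite{CGMT}, which asks for the unpaid orders, is not monotone. It is therefore $\coNP$-complete in $\Set_\RR$. We will see that it is tractable whenever the target dependencies are keys and weakly-acyclic foreign keys.
\end{example}

Our second result (Theorems~\ref{thm:bounded} and~\ref{thm:unbounded}) identifies the relevant restriction. If the target TGDs are weakly-acyclic and \emph{bounded}, meaning that every derivable fact has a short derivation, then all universal queries and all Boolean combinations of conjunctive queries are tractable, under arbitrary EGDs. For full TGDs the condition is exact: every unbounded set is the set of target TGDs of a setting in which such a query is $\coNP$-complete.

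The first result classifies queries while the setting varies. The second classifies sets of full TGDs while the query and the rest of the setting vary. Neither determines the complexity of every individual pair of a setting and a query.

\section{Preliminaries}

\noindent\textbf{Basics.}
A \emph{schema} is a finite set of relations. A \emph{database} $B$ is a finite set of facts whose arguments are constants, and $\dom(B)$ is the set of these constants. We sometimes treat a tuple as the set of its entries.

\smallskip\noindent\textbf{Queries.}
A \emph{query} $Q(\bar x)$ over a schema $\RR$ is an FO formula, possibly with equality and constants. Its output on a database $B$ over $\RR$ is $Q(B)=\{\bar t\in\dom(B)^{|\bar x|}\mid B\models Q(\bar t)\}$, where quantifiers range over $\dom(B)$. On a database over a larger schema, $Q$ is evaluated on the restriction to $\RR$. This convention makes no difference for domain-independent queries. Two queries are \emph{equivalent} if they have the same output on every database, and $Q$ is \emph{monotone} if $B\subseteq B'$ implies $Q(B)\subseteq Q(B')$. Queries are \emph{generic}: they commute with injective renamings that fix the constants of the query.

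A \emph{1-CQ} is a formula $\exists\bar z\,\theta$, where $\theta$ is a conjunction of relational atoms, equalities and at most one inequality, and each variable of $\bar z$ occurs in a relational atom. The class $\Pos$ is the closure of the 1-CQs under finite conjunctions and disjunctions.

\smallskip\noindent\textbf{Data Exchange Settings.}
A \emph{TGD} is a universally closed implication $\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar y,\bar z)$ between conjunctions of atoms, called its body and its head. The tuple $\bar y$ is its \emph{frontier}. The TGD is \emph{full} if $\bar z$ is empty, and \emph{linear} if its body is a single atom. An \emph{EGD} has the form $\varphi(\bar x)\to x_i=x_j$. A \emph{setting} $\Set$ consists of disjoint source and target schemas, finitely many source-to-target TGDs, and finitely many target TGDs and EGDs.

Given a set of TGDs, draw an edge from each body position of a frontier variable to each head position of that variable, and a special edge to each head position of an existential variable of the same TGD. The set is \emph{weakly-acyclic} if no cycle contains a special edge. A setting is weakly-acyclic if its target TGDs are.

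A \emph{solution} for a source database $I$ is a target database $J$ such that $I\cup J$ satisfies all dependencies. We write $\cert_\Set(I,Q)$ for the set of tuples of constants that are in $Q(J)$ for all solutions $J$. Allowing labeled nulls in solutions would change neither this set nor the existence of solutions, since nulls can be replaced with fresh constants.

\smallskip\noindent\textbf{Supported Solutions.}
A \emph{step} is a TGD together with an assignment of constants to all its variables. A \emph{derivation} from a database $D$ is a finite sequence of steps in which each body fact belongs to $D$ or to the head of an earlier step. An \emph{ex-choice} $\gamma$ assigns, to each TGD and each tuple of values for its frontier, a tuple of values for its existential variables. A derivation \emph{follows} $\gamma$ if all its steps use these values, and it is \emph{coherent} if it follows some ex-choice. Let $\cl_\gamma(D)$ consist of $D$ and all facts produced by derivations from $D$ that follow $\gamma$.

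The \emph{supported solutions} for $I$ are the target parts of the sets $\cl_\gamma(I)$ that are finite and satisfy the EGDs. This is equivalent to the definition in~\cite{CGMT}, because $\cl_\gamma(I)$ is the least model of the ground TGDs selected by $\gamma$, and EGDs are inherited by subsets. We write $\scert_\Set(I,Q)$ for the set of tuples of constants that are in $Q(J)$ for all supported solutions $J$. For a fixed setting $\Set$, and a fixed query $Q$ over part of its target schema, we study the following problem.

\begin{center}
\fbox{\begin{tabular}{ll}
PROBLEM: & $\SCERT(\Set,Q)$\\
INPUT: & A source database $I$ and a tuple $\bar t$ of constants.\\
QUESTION: & Is $\bar t\in\scert_\Set(I,Q)$?
\end{tabular}}
\end{center}

We use the following known results: Item~1 is \cite[Corollary~3.10]{FKMP}, and Item~2 is \cite[Theorem~7 and its proof]{CGMT}.

\begin{theorem}\label{thm:known}
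Let $\Set$ be a weakly-acyclic setting.
\begin{enumerate}
\item Whether a source database has a solution is decidable in polynomial time.
\item The size of $\cl_\gamma(I)$ is bounded by a polynomial in $|I|$ that does not depend on $\gamma$, and $\SCERT(\Set,Q)$ is in $\coNP$ for every query $Q$.
\end{enumerate}
\end{theorem}

\section{Queries that Reflect Squares}

We first formalize the property that separates the two queries of Example~\ref{ex:two}. For $m\geq1$, the \emph{power} $B^m$ of a database $B$ consists of the facts $R(p_1,\dots,p_r)$ such that each $p_i$ is an $m$-tuple and $R(p_1[e],\dots,p_r[e])\in B$ for every coordinate $e$. We identify $(a,\dots,a)$ with $a$, and regard all other tuples as fresh constants that do not occur in the query. In particular, $B\subseteq B^m$.

\begin{definition}[Reflecting Squares]
A query $Q$ \emph{reflects squares} if $\bar t\in Q(B^2)$ implies $\bar t\in Q(B)$, for every database $B$ and every tuple $\bar t$ over $\dom(B)$.
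\end{definition}

Every power of $B$ embeds into an iterated square of $B$ by a map that fixes $\dom(B)$. Hence, if $Q$ is monotone and reflects squares, then
\begin{equation}\label{eq:power}
\bar t\in Q(B^m)\iff\bar t\in Q(B)\qquad\text{for all $m\geq 1$ and all $\bar t$ over $\dom(B)$.}
\end{equation}

\begin{theorem}\label{thm:normal}
A query is monotone and reflects squares iff it is equivalent to a query in $\Pos$.
\end{theorem}

One direction is easy. A 1-CQ is monotone, and if it holds at $\bar t$ in $B^2$, then it holds at $\bar t$ in $B$: project onto a coordinate in which the two sides of the inequality, if there is one, differ. Both properties are preserved by conjunction and disjunction. The other direction is proved in Section~\ref{sec:normal}.

\section{Complexity}

The goal of this section is to derive the dichotomy from Theorem~\ref{thm:normal}.

\begin{theorem}\label{thm:main}
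For every schema $\RR$ there is a setting $\Set_\RR$ whose target dependencies are full TGDs, and which is therefore weakly-acyclic, such that the following holds for every query $Q$ over $\RR$.
\begin{enumerate}
\item If $Q$ is equivalent to a query in $\Pos$, then $\SCERT(\Set,Q)$ is in $\PTIME$ for every weakly-acyclic setting $\Set$ whose target schema includes $\RR$.
\item Otherwise, $\SCERT(\Set_\RR,Q)$ is $\coNP$-complete.
\end{enumerate}
\end{theorem}

We start with the upper bound. The next two lemmas are stated in a form that will also serve in Section~\ref{sec:bounded}.

\begin{lemma}\label{lem:complete}
Let $J$ be a solution for $I$, and let $F\subseteq J$ be the set of facts produced by a coherent derivation from $I$. Then there is a supported solution $J'$ with $F\subseteq J'\subseteq J$. In particular, $\scert_\Set(I,Q)=\cert_\Set(I,Q)$ for every monotone query $Q$.
\end{lemma}

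\begin{proof}
Let $\gamma$ make the choices of the derivation on the pairs of a TGD and a frontier tuple that the derivation uses. On every other pair for which the body has a match in $I\cup J$, let $\gamma$ choose values that satisfy the head in $J$. Elsewhere $\gamma$ is arbitrary. By induction on derivations, $\cl_\gamma(I)\subseteq I\cup J$. The target part $J'$ of $\cl_\gamma(I)$ is thus finite, satisfies the EGDs, and contains $F$. For the last claim, every supported solution is a solution, and, taking $F=\emptyset$, every solution contains a supported one.
\end{proof}

The following lemma uses the translation of inequalities into EGDs from~\cite{FKMP}.

\begin{lemma}\label{lem:test}
Fix a weakly-acyclic setting and a disjunction $U(\bar x)$ of 1-CQs. Given a source database $I$, a target database $F$ and a tuple $\bar t$, one can decide in polynomial time whether $I$ has a solution $J\supseteq F$ in which $U(\bar t)$ is false.
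\end{lemma}

\begin{proof}
Let $\bar c$ list the constants of $U$. Using new source relations, copy into the target the facts of $F$ and the fact $\rel{Par}(\bar t,\bar c,0,1)$, where $\rel{Par}$ is a new relation. Replace $\bar c$ with variables $\bar w$ in $U$. For each disjunct $\exists\bar z\,(\theta\wedge u\neq v)$ add the EGD
\[
\rel{Par}(\bar x,\bar w,w',w'')\wedge\theta\to u=v,
\]
removing the equalities of $\theta$ by identifying variables. For a disjunct without inequality, use the head $w'=w''$. A solution $J$ as required, together with the $\rel{Par}$ fact, is a solution in the new setting. Conversely, removing $\rel{Par}$ from a solution in the new setting gives such a $J$. The target TGDs have not changed, so Theorem~\ref{thm:known} applies.
\end{proof}

We now move to the lower bound. The target schema of $\Set_\RR$ consists of $\RR$ and the new relations $\rel{Val}/2$, $\rel{On}/1$, $\rel{Test}/8$ and $R^*/(r+1)$, for each $R/r\in\RR$. The source-to-target TGDs copy $\rel{On}$, $\rel{Test}$ and each $R^*$ from source relations, for which we use the same names. They also include
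\[
\rel{Free}(x)\to\exists z\,\rel{Val}(x,z),\qquad \rel{Fix}(x)\to\rel{Val}(x,x).
\]
The target TGDs are
\begin{align*}
\rel{On}(g)\wedge\rel{Test}(g,g',x_1,y_1,x_2,y_2,x_3,y_3)\wedge\bigwedge_{i=1}^3\big(\rel{Val}(x_i,z_i)\wedge\rel{Val}(y_i,z_i)\big)&\to\rel{On}(g'),\\
\rel{On}(g)\wedge R^*(g,x_1,\dots,x_r)\wedge\bigwedge_{i=1}^r\rel{Val}(x_i,z_i)&\to R(z_1,\dots,z_r).
\end{align*}

In the source databases that we construct, $\rel{On}$ contains only $0$, and $\rel{Free}$ and $\rel{Fix}$ are disjoint. We call their elements \emph{free} and \emph{fixed names}. An ex-choice then amounts to a map $\nu$ from names to constants that is the identity on fixed names, and each such map gives one supported solution $J_\nu$. A test \emph{succeeds} if, in each of its three pairs, the two names have the same value. A \emph{switch} $g$ is \emph{on} if it is reachable from $0$ through successful tests. The $\RR$-facts of $J_\nu$ are the facts $R(\nu(\bar u))$ such that $R^*(g,\bar u)$ is in the source and $g$ is on. Adding $R^*(g,\bar u)$ to the source is called \emph{placing} $R(\bar u)$ on $g$.

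Both reductions start from a 3-CNF formula $\Phi$ with $m\geq1$ clauses. We let its variables $\varepsilon_1,\dots,\varepsilon_n$ range over $\{1,2\}$, so that a literal has the form $\varepsilon_i=e$.

\begin{lemma}\label{lem:nonmonotone}
If $Q$ is not monotone, then $\SCERT(\Set_\RR,Q)$ is $\coNP$-hard.
\end{lemma}

\begin{proof}
Fix $B\subseteq B'$ and $\bar t\in Q(B)\setminus Q(B')$. The fixed names are $1$, $2$ and the constants of $B'$, and there is a free name $u_i$ for each variable. Place $B$ on switch $0$ and $B'$ on switch $m$. For each literal $\varepsilon_i=e$ of the $j$-th clause, add the fact $\rel{Test}(j-1,j,u_i,e,u_i,e,u_i,e)$. Some $\nu$ turns $m$ on iff $\Phi$ is satisfiable. The $\RR$-part of $J_\nu$ is $B'$ if $m$ is on, and $B$ otherwise. Hence $\bar t$ is a supported certain answer iff $\Phi$ is unsatisfiable.
\end{proof}

\begin{lemma}\label{lem:square}
If $Q$ is monotone and does not reflect squares, then $\SCERT(\Set_\RR,Q)$ is $\coNP$-hard.
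\end{lemma}

\begin{proof}
Fix $B$ and $\bar t$ over $\dom(B)$ with $\bar t\in Q(B^2)\setminus Q(B)$. We use one copy of $B^2$ for each variable. To avoid the answer $\bar t$, every copy has to collapse, and its two projections onto $B$ act as truth values.

Let $\Delta$ consist of the constants of $B$ and $Q$, which will be fixed names. For each $i\leq n$ and $p\in\Delta^2$, let $u_{i,p}$ be the fixed name $a$ if $p=(a,a)$, and a new free name otherwise. For each $i$, place on switch $0$ the image of $B^2$ under $p\mapsto u_{i,p}$. Place $B^2$ itself on switch $1$, using new fixed names for its elements outside $\Delta$.

A \emph{refuting pair} for the literal $\varepsilon_i=e$ is a pair $(u_{i,p},u_{i,q})$ with $p[e]\neq q[e]$. For each clause and each choice of refuting pairs for its three literals, add a test from $0$ to $1$ with these three pairs. The source database has size linear in $|\Phi|$. Say that $\nu$ \emph{refutes} a literal if it gives equal values to the names of one of its refuting pairs. Then switch $1$ is on iff $\nu$ refutes all literals of some clause.

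Suppose that $\bar\varepsilon$ satisfies $\Phi$, and let $\nu(u_{i,p})=p[\varepsilon_i]$. No true literal is refuted, so switch $1$ is off. Each copy of $B^2$ is projected onto $B$. The $\RR$-part of $J_\nu$ is therefore $B$, and $\bar t\notin Q(J_\nu)$.

Conversely, suppose that $\bar t\notin Q(J_\nu)$. By monotonicity, switch $1$ is off. Moreover, for each $i$, the map $p\mapsto\nu(u_{i,p})$ is not injective on $\Delta^2$. Otherwise it would embed $B^2$ into $J_\nu$ while fixing $\Delta$, and genericity and monotonicity would give $\bar t\in Q(J_\nu)$. Two distinct pairs with the same image differ in some coordinate $e$, so $\nu$ refutes the literal $\varepsilon_i=e$. Set $\varepsilon_i=3-e$. Under this assignment every false literal is refuted. As switch $1$ is off, no clause is false.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For Item~1, write $Q$ as a conjunction of disjunctions $U_i$ of 1-CQs. We include conjuncts saying that each answer variable belongs to the active domain. By Lemma~\ref{lem:complete}, $\bar t\notin\scert_\Set(I,Q)$ iff some $U_i(\bar t)$ is false in some solution. Lemma~\ref{lem:test} decides this in polynomial time. For Item~2, Theorem~\ref{thm:normal} shows that Lemma~\ref{lem:nonmonotone} or Lemma~\ref{lem:square} applies, and Theorem~\ref{thm:known} gives membership in $\coNP$.
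\end{proof}

By Lemma~\ref{lem:complete}, a query whose supported and classical certain answers differ on some input is not monotone. So every query for which the supported semantics makes a difference is $\coNP$-complete in $\Set_\RR$. We conclude this section by transferring the dichotomy to other semantics.

\begin{corollary}\label{cor:classical}
Theorem~\ref{thm:main} holds for the classical certain answers of monotone queries. For unions of conjunctive queries with inequalities, in which every variable of a disjunct occurs in one of its relational atoms, it is decidable which case applies.
\end{corollary}

\begin{proof}
The first claim follows from Lemma~\ref{lem:complete}. For the second, the query is monotone, so it suffices to test whether it reflects squares. Let it have arity $k$ and at most $m$ atoms per disjunct. If $\bar t\in Q(B^2)\setminus Q(B)$, then $m+k$ facts of $B^2$ suffice for the answer $\bar t$, and $B$ can be replaced with the set of their projections. It is thus enough to inspect, up to renaming, the databases with at most $2(m+k)$ facts.
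\end{proof}

For arbitrary queries the case distinction is undecidable, by Trakhtenbrot's theorem. Indeed, let $\psi$ be a sentence whose quantifiers are relativized to the active domain of its own schema, and let $P$ be a new relation. Then $\psi\wedge\neg\exists x\,P(x)$ is identically false if $\psi$ has no finite model, and is not monotone otherwise.

A solution is \emph{minimal} if no proper subset of it is a solution. The \emph{GCWA$^*$-solutions} of Hernich~\cite{Hernich} are the solutions generated from the minimal ones by repeatedly taking nonempty unions and extending them minimally to solutions.

\begin{corollary}\label{cor:gcwa}
Take certain answers over the minimal solutions, or over the GCWA$^*$-solutions. A query over $\RR$ that is equivalent to one in $\Pos$ is in $\PTIME$ in every weakly-acyclic setting. Every other query is $\coNP$-hard in $\Set_\RR$ extended with the key $\rel{Val}(x,z)\wedge\rel{Val}(x,z')\to z=z'$.
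\end{corollary}

\begin{proof}
Both semantics retain all minimal solutions, so they give the classical certain answers for monotone queries. For the lower bound, consider the source databases of Lemmas~\ref{lem:nonmonotone} and~\ref{lem:square}. Each $J_\nu$ satisfies the key, and each solution that satisfies the key contains exactly one $J_\nu$. Hence the $J_\nu$ are the minimal solutions, and no union of two distinct ones extends to a solution. Both semantics therefore select exactly the $J_\nu$.
\end{proof}

\section{Normal Form via Quantifier Elimination}\label{sec:normal}

In this section we prove the remaining direction of Theorem~\ref{thm:normal}. The plan is to enlarge a structure with many fresh copies of its small parts, in a way that the query cannot detect. In the enlarged structure, the witnesses of an innermost block of quantifiers can be moved into the fresh copies, and this allows us to remove the block. The use of such copies comes from Rossman's proof~\cite{Rossman}. The additional obstacle here is that some elements cannot be copied: a second value for a key, for example, would make a 1-CQ true.

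\smallskip\noindent\textbf{Structures.}
Fix $\RR$. A \emph{structure} $A$ is a finite nonempty set, also denoted $A$, together with a set of facts over it. We write $A[X]$ for the substructure induced by $X$. Until the last proof of the section, formulas have no constants, and quantifiers range over the whole structure.

A \emph{primitive formula} has the form $\exists\bar z\,\theta$, where $\theta$ is a conjunction of atoms, equalities and at most one inequality. Its \emph{rank} is $|\bar z|$. A \emph{basic formula} is a Boolean combination of primitive ones. We write $(A,\bar a)\equiv_r(B,\bar b)$ if $\bar a$ and $\bar b$ satisfy the same primitive formulas of rank at most $r$. For fixed $r$ and fixed free variables, there are finitely many such formulas up to equivalence. Hence every $\equiv_r$-invariant property of tuples of a fixed length is defined by a basic formula.

\begin{definition}[Split Extension]
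Let $M$ contain the structure $A$. A \emph{retraction} is a homomorphism $M\to A$ that is the identity on $A$. We call $M$ a \emph{split extension} of $A$ if a retraction exists, and any two distinct elements of $M$ have distinct images under some retraction. A formula $\varphi(\bar x)$ is \emph{split-invariant} if $A\models\varphi(\bar a)$ is equivalent to $M\models\varphi(\bar a)$, for all such $A$ and $M$ and all $\bar a$ in $A$.
\end{definition}

Primitive formulas are split-invariant: apply a retraction that separates the two sides of the inequality.

\smallskip\noindent\textbf{Petals.}
A \emph{pattern} is a conjunction of relational atoms $\pi(\bar u,\bar v)$ with two designated disjoint tuples of variables, where $\bar v$ is nonempty. Its \emph{size} is $|\bar u|+|\bar v|$. To \emph{attach} $\pi$ at a tuple $\bar a$ of $A$ is to add distinct new elements $\bar d$ and the facts $\pi(\bar a,\bar d)$. The new elements form a \emph{petal}. We say that $\pi$ is \emph{free} at $\bar a$ in $A$ if, among the assignments that satisfy $\pi(\bar a,\bar v)$ in $A$,
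\begin{enumerate}
\item each variable of $\bar v$ takes at least two values, and
\item any two variables of $\bar v$ take different values in some assignment.
\end{enumerate}
Freeness is expressed by a conjunction of primitive formulas of rank at most $2|\bar v|$.

Attaching any number of free patterns at tuples of $A$ gives a split extension. Indeed, choosing a satisfying assignment for each petal gives a retraction. Condition~2 separates two elements of the same petal, and Condition~1 separates an element of a petal from any element outside that petal.

Fix a finite list of all patterns of size at most $s$, up to renaming and repeated atoms. Let $E_{s,n}(A)$ be obtained from $A$ by attaching $n$ copies of each listed pattern at each tuple of $A$ at which it is free. We describe its elements by finitely many \emph{labels}. For a label $\lambda=(\pi,i,v)$, the element $\lambda(\bar a)$ is the one created for the variable $v$ in the $i$-th copy of $\pi$ at $\bar a$. It is \emph{defined} iff $\pi$ is free at $\bar a$. There is also a trivial label, with $\lambda(a)=a$.

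Suppose that $(A,\bar a)\equiv_R(B,\bar b)$ with $R\geq2s$. Then $a_i\mapsto b_i$ is a bijection between the entries of the two tuples, and it preserves freeness of the listed patterns in both directions. So each petal of $E_{s,n}(A)$ that is attached at entries of $\bar a$ has a \emph{corresponding} petal in $E_{s,n}(B)$, with the same labels.

\begin{lemma}\label{lem:transfer}
Let $(A,\bar a)\equiv_R(B,\bar b)$ with $R\geq2s$. Let $\bar p$ enumerate some petals attached at entries of $\bar a$, and let $\bar q$ enumerate the corresponding elements. Then $(E_{s,n}(A),\bar a\bar p)\equiv_R(E_{s,n}(B),\bar b\bar q)$.
\end{lemma}

\begin{proof}
Let $A_1$ be $A$ with only the petals of $\bar p$, and define $B_1$ likewise. A pattern that is free in $A$ is free in $A_1$, so $E_{s,n}(A)$ is a split extension of $A_1$. The same holds for $B_1$, and it suffices to compare $A_1$ with $B_1$.

Consider an assignment witnessing that a primitive formula of rank at most $R$ holds at $\bar a\bar p$ in $A_1$. Let $Z$ be the set of its values in $A\setminus\bar a$, so $|Z|\leq R$. Take the facts of $A[\bar a\cup Z]$, together with the inequality if both of its sides have values in $A$. Quantifying $Z$ gives a primitive formula that is true at $\bar a$, and hence at $\bar b$. So there is a homomorphism $g\colon A[\bar a\cup Z]\to B$ with $g(\bar a)=\bar b$ that preserves such an inequality.

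Extend $g$ by $\bar p\mapsto\bar q$. Every fact that contains an element of $\bar p$ lies within $\bar a\cup\bar p$, so the extension is a homomorphism into $B_1$. It also preserves an inequality with a side in $\bar p$, because it is injective on $\bar p$ and maps all other elements into $B$. Thus the formula holds at $\bar b\bar q$. The converse is symmetric.
\end{proof}

The next lemma is the core of the argument.

\begin{lemma}\label{lem:block}
For all $k,r\geq1$ there are $s$, $n$ and $R\geq 2s$ with the following property. Let $M=E_{s,n}(A)$ and $N=E_{s,n}(B)$. For $m\leq k$, let
\[
\bar x=(\lambda_1(\bar a_1),\dots,\lambda_m(\bar a_m))\quad\text{and}\quad\bar y=(\lambda_1(\bar b_1),\dots,\lambda_m(\bar b_m))
\]
be tuples of $M$ and $N$ such that $(A,\bar a_1\cdots\bar a_m)\equiv_R(B,\bar b_1\cdots\bar b_m)$. Then for every tuple $\bar z$ in $M$ of length at most $k$, there is a tuple $\bar w$ in $N$ with $(M,\bar x\bar z)\equiv_r(N,\bar y\bar w)$.
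\end{lemma}

\begin{proof}
Let $f$ be the number of primitive formulas of rank at most $r$ in $2k$ free variables, up to equivalence. Put $s=2k+rf$ and $n=s+k+1$. The number $R$ is chosen in Step~3. Choose a set $C\subseteq M$ of at most $s$ elements that contains $\bar x\bar z$, and contains witnesses for every primitive formula of rank at most $r$ that holds at $\bar x\bar z$.

\smallskip\noindent\emph{Step 1: the elements that cannot be copied.}
Let $\bar a=\bar a_1\cdots\bar a_m$ and $\bar b=\bar b_1\cdots\bar b_m$. Let $\bar p$ enumerate the at most $k$ petals that meet $\bar x$, and let $\bar q$ correspond to $\bar p$. Call an element of $M$ \emph{definable over} $W\subseteq M$ if it is the only value of $v$ satisfying some formula $\exists\bar v\,\theta(v,\bar v)$, where $\theta$ is a conjunction of relational atoms with parameters from $W$ and $|\bar v|<s$.

Put $W_0=\bar a\cup\bar p$, and let $W_{j+1}$ consist of $W_j$ and the elements definable over it. Since each formula defines at most one element, $|W_j|$ is bounded in terms of $k$, $s$ and $j$. Since $|C|\leq s$, there is $j\leq s$ with $C\cap W_j=C\cap W_{j+1}$. Put
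\[
U=C\cap W_j,\qquad D=C\setminus U.
\]
Then $\bar x\subseteq U$, and no element of $D$ is definable over $U$.

An endomorphism of $M$ that fixes $W$ pointwise fixes every element definable over $W$. There is a retraction of $M$ onto $M[A\cup\bar p]$. It fixes $W_0$, hence $W_j$, and therefore $W_j\subseteq A\cup\bar p$.

\smallskip\noindent\emph{Step 2: moving the other elements into a fresh petal.}
If $D$ is empty, put $\bar z'=\bar z$ and go to Step~3. Otherwise, let $\bar e$ enumerate $U\cap A$. Let $\pi(\bar u,\bar v)$ be the pattern formed by the facts of $M[\bar e\cup D]$, with $\bar u$ in place of $\bar e$ and $\bar v$ in place of $D$. Its size is at most $s$. A fact that contains an element of $\bar p$ lies within $W_0$, so it contains no element of $D$. Hence $\pi$ accounts for every fact of $M[C]$ that meets $D$.

The pattern $\pi$ is free at $\bar e$ in $M$: the set $D$ itself gives an injective satisfying assignment, and none of its elements is definable over $U$. As primitive formulas are split-invariant, $\pi$ is also free at $\bar e$ in $A$. So $M$ has $n$ petals for $\pi$ at $\bar e$, and one of them, $D'$, is disjoint from $C\cup\bar p$. Write $d'\in D'$ for the copy of $d\in D$. Let $\bar z'$ result from $\bar z$ by replacing each $d\in D$ with $d'$. We claim that
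\begin{equation}\label{eq:move}
(M,\bar x\bar z)\equiv_r(M,\bar x\bar z').
\end{equation}

The map that fixes $U$ and sends each $d$ to $d'$ is an injective homomorphism $M[C]\to M$. By the choice of $C$, every primitive formula of rank at most $r$ that holds at $\bar x\bar z$ also holds at $\bar x\bar z'$.

Conversely, suppose that such a formula holds at $\bar x\bar z'$, and let $X$ be the set of values of a witnessing assignment. Put $Y=(X\setminus D')\cup U$. Since $\bar x\bar z'\subseteq U\cup D'$, we have $|Y\setminus U|\leq r\leq s$. Given a homomorphism $h\colon M[Y]\to M$ that fixes $U$, extend it to a map $g_h$ on $Y\cup D'$ by $g_h(d')=d$. The only facts that meet $D'$ are those of its copy of $\pi$. Hence $g_h$ is a homomorphism $M[Y\cup D']\to M$, and it sends $\bar x\bar z'$ to $\bar x\bar z$.

It remains to choose $h$ so that $g_h$ preserves the inequality. If $h$ is the identity, then $g_h$ identifies only pairs of the form $\{d,d'\}$. So the identity works unless the two sides of the inequality are $d$ and $d'$ for some $d\in D$. In that case $d\in Y\setminus U$. The facts of $M[Y]$, with the elements of $Y\setminus U$ read as variables, do not define $d$ over $U$. Hence some $h$ has $h(d)\neq d$, and then $g_h(d)\neq g_h(d')$. This proves~\eqref{eq:move}.

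\smallskip\noindent\emph{Step 3: passing to $N$.}
Let $\bar c$ enumerate $W_j\setminus W_0$, which is a subset of $A$. Conjoin the formulas that define these elements, replacing the parameters from $\bar c$ with variables. This gives a primitive formula $\delta(\bar a\bar p,\bar v)$ without inequality whose only satisfying tuple in $M$ is $\bar c$. The rank of $\delta$ and the length of $\bar c$ are bounded in terms of $k$ and $s$. Each of the formulas
\[
\exists\bar v\,\delta(\bar v),\qquad
\exists\bar v\bar v'\,\big(\delta(\bar v)\wedge\delta(\bar v')\wedge v_i\neq v'_i\big),\qquad
\exists\bar v\,\big(\delta(\bar v)\wedge\psi(\bar v)\big),
\]
with parameters $\bar a\bar p$ and with $\psi$ primitive of rank at most $2s$, is equivalent to a primitive formula of bounded rank. Let $R\geq2s$ be a common bound, which depends only on $k$ and $s$.

By Lemma~\ref{lem:transfer}, these formulas have the same truth values at $\bar a\bar p$ in $M$ and at $\bar b\bar q$ in $N$. So $\delta(\bar b\bar q,\bar v)$ has a unique satisfying tuple $\bar c'$ in $N$, and $(M,\bar a\bar p\bar c)\equiv_{2s}(N,\bar b\bar q\bar c')$. By uniqueness, a retraction of $N$ onto $N[B\cup\bar q]$ fixes $\bar c'$. Moreover, $\bar c'$ is disjoint from $\bar q$, because $\bar c$ is disjoint from $\bar p$. Thus $\bar c'$ lies in $B$, and split-invariance gives $(A,\bar a\bar c)\equiv_{2s}(B,\bar b\bar c')$.

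Every entry of $\bar x\bar z'$ is an entry of $\bar a\bar c$ or belongs to a petal attached at entries of $\bar a\bar c$. The corresponding tuple of $N$ has the form $\bar y\bar w$, and Lemma~\ref{lem:transfer} gives $(M,\bar x\bar z')\equiv_{2s}(N,\bar y\bar w)$. Together with~\eqref{eq:move}, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:basic}
Every split-invariant FO formula is equivalent, on finite structures, to a basic formula.
\end{lemma}

\begin{proof}
Let $\Gamma_0$ be the class of basic formulas. Let $\Gamma_{i+1}$ consist of the Boolean combinations of formulas $\exists\bar z\,\psi$, where $\psi\in\Gamma_i$ and $\bar z$ may be empty. Every FO formula is equivalent to one in some $\Gamma_i$. It suffices to show that a split-invariant $\varphi\in\Gamma_{q+1}$ is equivalent to a formula in $\Gamma_q$, since that formula is again split-invariant.

Let $k\geq1$ bound the number of variables of $\varphi$, and let $r\geq1$ bound the ranks of its primitive formulas. Take $s,n,R$ from Lemma~\ref{lem:block}, and write $E=E_{s,n}$. For every formula $\theta(x_1,\dots,x_m)\in\Gamma_{i+1}$ used in building $\varphi$, and all labels $\bar\lambda=\lambda_1,\dots,\lambda_m$, we construct $\theta^{\bar\lambda}\in\Gamma_i$ such that
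\[
E(A)\models\theta(\lambda_1(\bar a_1),\dots,\lambda_m(\bar a_m))\iff A\models\theta^{\bar\lambda}(\bar a_1,\dots,\bar a_m)
\]
whenever the elements on the left are defined.

The construction commutes with Boolean connectives. Suppose that $\theta=\exists\bar z\,\psi$ with $\psi$ basic. By Lemma~\ref{lem:block}, the property of $(A,\bar a_1\cdots\bar a_m)$ that the elements on the left are defined and satisfy $\theta$ is $\equiv_R$-invariant. We let $\theta^{\bar\lambda}$ be a basic formula that defines it. If instead $\theta=\exists\bar z\,\psi$ with $\psi\in\Gamma_i$ and $i\geq1$, we put
\[
\theta^{\bar\lambda}=\bigvee_{\bar\mu}\exists\bar w\,\big(\mathrm{def}_{\bar\mu}(\bar w)\wedge\psi^{\bar\lambda\bar\mu}\big).
\]
Here $\bar\mu$ ranges over the choices of labels for $\bar z$, the tuple $\bar w$ collects their arguments, and the basic formula $\mathrm{def}_{\bar\mu}$ says that the labeled elements are defined. Since $\psi^{\bar\lambda\bar\mu}\in\Gamma_{i-1}$, this formula is in $\Gamma_i$.

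Taking trivial labels for the free variables of $\varphi$ gives $\varphi'\in\Gamma_q$ such that $A\models\varphi'(\bar a)$ iff $E(A)\models\varphi(\bar a)$. By split-invariance, the latter holds iff $A\models\varphi(\bar a)$.
\end{proof}

We are now ready to return to queries.

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Let $Q(\bar x)$ be monotone and reflect squares, and let $\bar c$ list its constants. Form $\varphi(\bar x,\bar y)$ by replacing $\bar c$ with new variables $\bar y$ and relativizing the quantifiers to the elements that occur in facts. Add conjuncts saying that each entry of $\bar x$ occurs in a fact and that the entries of $\bar y$ are distinct. Then, for a structure $A$ that contains $\bar t\bar c$ and has the set of facts $B$, we have $A\models\varphi(\bar t,\bar c)$ iff $\bar t\in Q(B)$.

We check that $\varphi$ is split-invariant. Let $M$ be a split extension of $A$. If the values of $\bar y$ are not distinct, then $\varphi$ is false in both structures. Otherwise we may rename these values to $\bar c$. The product of all the $m$ retractions is an injective homomorphism $M\to A^m$ that is the identity on $A$. Up to renaming, the set of facts of $M$ thus lies between $B$ and $B^m$. If an entry of $\bar t$ lies in $A\setminus\dom(B)$, then it is also outside $\dom(B^m)$, and $\varphi$ is again false in both structures. In the remaining case, monotonicity and~\eqref{eq:power} show that its two truth values agree.

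By Lemma~\ref{lem:basic}, $\varphi$ is equivalent to a basic formula $\beta$. Let $b$ be the number of occurrences of relational atoms in $\beta$. Suppose that $\bar t\in Q(B)$, and view $B$ as a structure that contains $\bar c$. For each primitive formula of $\beta$ that holds at $\bar t\bar c$, keep the facts used by one witnessing assignment. Delete all other facts, but no elements. No primitive formula of $\beta$ changes its truth value at $\bar t\bar c$. Hence
\begin{equation}\label{eq:small}
\bar t\in Q(B)\ \Longrightarrow\ \bar t\in Q(B_0)\text{ for some $B_0\subseteq B$ with $|B_0|\leq b$.}
\end{equation}

Now consider any pair $(B_0,\bar t)$ with $|B_0|\leq b$ and $\bar t\in Q(B_0)$. For $a\in\dom(B_0)\setminus\bar c$ let $z_a$ be a variable, and for $a\in\bar c$ let $z_a$ be the constant $a$. Let $\theta$ be the conjunction of the facts of $B_0$, with each $a$ replaced by $z_a$, and of the equalities $x_i=z_{t_i}$. Put
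\[
\psi_{B_0,\bar t}(\bar x)=\exists\bar z\,\theta\ \wedge\bigwedge_{\substack{a,a'\in\dom(B_0)\cup\bar c\\ a\neq a'}}\exists\bar z\,(\theta\wedge z_a\neq z_{a'}).
\]
There are finitely many such formulas up to renaming of variables, so their disjunction $Q'$ is in $\Pos$. By~\eqref{eq:small}, $Q(B)\subseteq Q'(B)$ for every $B$.

Conversely, suppose that $\psi_{B_0,\bar t}(\bar t')$ holds in $B$. Its $m$ conjuncts give $m$ homomorphisms $B_0\to B$ that fix $\bar c$ and send $\bar t$ to $\bar t'$. Together they separate all elements of $\dom(B_0)\cup\bar c$. Their product is therefore injective on this set, maps $B_0$ into $B^m$, fixes $\bar c$, and sends $\bar t$ to $\bar t'$. Genericity and monotonicity give $\bar t'\in Q(B^m)$, and~\eqref{eq:power} gives $\bar t'\in Q(B)$.
\end{proof}

\section{Dealing with Non-Monotone Queries}\label{sec:bounded}

The reduction of Lemma~\ref{lem:nonmonotone} uses long derivations. We now show that a large class of non-monotone queries becomes tractable when derivations are short.

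\begin{definition}[Bounded TGDs]
A set of TGDs is \emph{bounded} if there is a number $d$ such that, for every database $D$ and every ex-choice $\gamma$, each fact of $\cl_\gamma(D)\setminus D$ is produced by a derivation from $D$ that follows $\gamma$ and has at most $d$ steps.
\end{definition}

For full TGDs this is the usual uniform boundedness of Datalog programs~\cite{HKMV}. Every non-recursive set of TGDs is bounded. So is every weakly-acyclic set of linear TGDs: each derived fact lies in $\cl_\gamma(\{\alpha\})$ for a single fact $\alpha\in D$, and this set has bounded size by Theorem~\ref{thm:known}.

Let $\Univ$ be the class of queries $\forall\bar y\,\beta(\bar x,\bar y)$, where $\beta$ is a Boolean combination of 1-CQs. It contains $\Pos$, the universal queries, the Boolean combinations of conjunctive queries, and the queries that ask whether a TGD or an EGD holds.

\begin{theorem}\label{thm:bounded}
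If the target TGDs of $\Set$ are weakly-acyclic and bounded, then $\SCERT(\Set,Q)$ is in $\PTIME$ for every $Q\in\Univ$.
\end{theorem}

\begin{proof}
Express membership in the active domain by a disjunction of conjunctive queries, and pass to disjunctive normal form. The condition $\bar t\notin Q(J)$ then becomes a finite disjunction of formulas
\[
\exists\bar y\,\big(\theta(\bar t,\bar y)\wedge\neg U(\bar t,\bar y)\big).
\]
Here $U$ is a disjunction of 1-CQs, and $\theta$ is a conjunction of atoms, equalities and inequalities in which every variable of $\bar y$ occurs in a relational atom. We treat each disjunct separately.

By boundedness, a fact of a supported solution needs boundedly many target steps, and these need boundedly many source-to-target steps. So there is a constant $d'$ such that, in every supported solution, the facts of any match of $\theta$ are produced by one coherent derivation from $I$ with at most $d'$ steps.

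Enumerate all coherent derivations from $I$ with at most $d'$ steps, up to renaming of the constants that do not occur in $I$, $\bar t$, $\Set$ or $Q$. There are polynomially many. For each of them, let $F$ be the set of facts that it produces. For each $\bar b$ such that $\theta(\bar t,\bar b)$ holds in $F$, use Lemma~\ref{lem:test} to test whether $U(\bar t,\bar b)$ is false in some solution $J\supseteq F$.

If a supported solution satisfies the disjunct, then one of these tests succeeds. Conversely, if a test succeeds, then Lemma~\ref{lem:complete} gives a supported solution $J'$ with $F\subseteq J'\subseteq J$. Both $\theta(\bar t,\bar b)$ and $\neg U(\bar t,\bar b)$ hold in $J'$.
\end{proof}

For full TGDs, boundedness is also necessary, unless $\PTIME=\NP$.

\begin{theorem}\label{thm:unbounded}
Let $\Sigma$ be a finite set of full TGDs that is not bounded. There are a setting $\Set$, whose target dependencies are $\Sigma$ and two keys on new relations, and a Boolean union of conjunctive queries $U$, such that $\SCERT(\Set,\neg U)$ is $\coNP$-complete.
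\end{theorem}

Let $\RR$ be the schema of $\Sigma$, and write $\Sigma(D)$ for the closure of $D$ under $\Sigma$. If a map $h$ fixes the constants of $\Sigma$, then $h(\Sigma(D))\subseteq\Sigma(h(D))$. Let $b\geq2$ bound the number of atoms in a body. For $\RR_0\subseteq\RR$, let $G$ consist of one fact for each relation of $\RR_0$, where all arguments are distinct constants that do not occur in $\Sigma$. A \emph{support} of a fact $\alpha$ is a database $D$ over $\RR_0$ with $\alpha\in\Sigma(D\cup G)$. It is \emph{minimal} if no proper subset of it is a support of $\alpha$.

\begin{lemma}\label{lem:supports}
One can choose $\RR_0$ so that, for every $m\geq1$, some fact has a minimal support $D$ with $m<|D|\leq bm$.
\end{lemma}

\begin{proof}
The closure of a database of bounded size has bounded size. As $\Sigma$ is unbounded, there are thus pairs $(D,\alpha)$, with $D$ arbitrarily large, such that $D$ is minimal with $\alpha\in\Sigma(D)$. Choose $\RR_0$ so that arbitrarily large such $D$ use exactly the relations of $\RR_0$. Take one of them, renamed to avoid the constants of $G$, and let $D'\subseteq D$ be a minimal support of $\alpha$. Map $G$ into $D$, fixing all other constants. This shows that $\alpha$ is derivable from $D'$ and at most $|\RR_0|$ further facts of $D$, so $|D'|\geq|D|-|\RR_0|$. Hence minimal supports have unbounded size.

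Suppose that none has size in the interval $(m,bm]$, and let $D$ be any database over $\RR_0$. We show by induction on derivations that each fact of $\Sigma(D\cup G)$ has a support within $D$ of size at most $m$. This is clear for the facts of $D\cup G$. For a derived fact, the union of the supports of its premises is a support of size at most $bm$. It contains a minimal support, whose size must be at most $m$. Thus all minimal supports have size at most $m$, a contradiction.
\end{proof}

The lemma does not tell us how to find such a support efficiently. In the reduction, the ex-choice will guess the support, and the keys will check that it is needed.

\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
We extend $\RR$ with relations $\rel{Val}/2$, $\rel{Imp}/4$ and $\rel{Goal}_R/(r+2)$, for each $R/r\in\RR$. The source-to-target TGDs are $\rel{Fix}(x)\to\rel{Val}(x,x)$ and, for every target relation $P$ other than $\rel{Val}$,
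\[
P_s(\bar x)\to\exists\bar z\ P(\bar z)\wedge\textstyle\bigwedge_i\rel{Val}(x_i,z_i).
\]
The keys are the first position of $\rel{Val}$ and the first three positions of $\rel{Imp}$. The query $U$ is
\[
\textstyle\bigvee_{R\in\RR}\exists\bar x,y\ R(\bar x)\wedge\rel{Goal}_R(\bar x,y,y).
\]

\smallskip\noindent\emph{Tables and implications.}
Let $T$ be a finite set of facts over the relations $P$, whose arguments are constants and nulls. Store $T$ in the relations $P_s$, naming each null by a fresh constant, and put the constants of $T$ in $\rel{Fix}$. The key on $\rel{Val}$ forces all occurrences of a name to receive the same value. Apart from $\rel{Val}$, the supported solutions are therefore the databases $\Sigma(\nu(T))$, where $\nu$ is a valuation of the nulls such that $\nu(T)$ satisfies the key on $\rel{Imp}$.

For a new constant $g$, the two facts $\rel{Imp}(g,u_1,u_2,u_3)$ and $\rel{Imp}(g,v_1,v_2,v_3)$ impose on $\nu$ exactly the condition
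\[
u_1=v_1\wedge u_2=v_2\ \to\ u_3=v_3.
\]
An equality between two nulls reserved for it acts as a propositional variable, while $0=0$ and $0=1$ act as true and false. Longer premises can be split with new propositional variables. We can thus impose any set of Horn implications between equalities, at a linear cost in size.

\smallskip\noindent\emph{The reduction.}
Let $\Phi$ be a 3-CNF formula with $m\geq1$ clauses, and take $\RR_0$ and $G$ from Lemma~\ref{lem:supports}. Let $\Delta$ consist of the constants of $\Sigma$ and $G$ and of $abm$ further constants, where $a$ is the largest arity in $\RR$. The table $T$ contains $G$ and the following facts and implications.
\begin{enumerate}
\item For each clause $j$, each literal $\ell$ of it, and each fact $f=R(a_1,\dots,a_r)$ over $\RR_0$ and $\Delta$ with $r\geq1$, there is a \emph{block} $(j,\ell,f)$. It is a fact $R(\bot_1,\dots,\bot_r)$ with new nulls. We impose $\bot_i=w\to\bot_{i'}=a_{i'}$ for all $i,i'$ and every term $w$, other than $\bot_i$, that is in $\Delta$ or is a null of some block. So a block is either \emph{on}, and its image is $f$, or \emph{off}, and each of its nulls has a value outside $\Delta$ that no other null of a block has. Being on is expressed by $\bot_1=a_1$.
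\item Two blocks with complementary literals are not both on.
\item For each fact $\alpha=R(\bar a)$ over $\RR$ and $\Delta$, there is a fact $\rel{Goal}_R(\bar a,\bot,\bot')$ with new nulls. We write $g_\alpha$ for the equality $\bot=\bot'$.
\item For each clause $j$ and each such $\alpha$, there is a propositional variable $d_{j,\alpha}$. It must be true if $\alpha\in G$, or if a block $(j',\ell,\alpha)$ with $j'\neq j$ is on. It must also be true if $\alpha$ is in the head of a step of $\Sigma$ over $\Delta$ such that $d_{j,\alpha'}$ is true for all its body facts $\alpha'$.
\item For each $j$ and $\alpha$, the conditions $g_\alpha$ and $d_{j,\alpha}$ are not both true.
\end{enumerate}
The construction takes polynomial time. We show that $U$ holds in some supported solution iff $\Phi$ is satisfiable.

\emph{(Only if direction)} Suppose that $U$ holds in the supported solution given by $\nu$. Then $g_\alpha$ is true for some $\alpha\in\Sigma(\nu(T))$ over $\Delta$. The images of the blocks that are off can be mapped into $G$ by a map that fixes $\Delta$. Hence $\alpha$ is derivable from $G$ and the blocks that are on. If no block of some clause $j$ were on, then Item~4 would make $d_{j,\alpha}$ true, contrary to Item~5. So every clause has a block that is on. By Item~2 the literals of these blocks are consistent, and $\Phi$ is satisfiable.

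\emph{(If direction)} Fix a satisfying assignment, and a true literal $\ell_j$ in each clause $j$. By Lemma~\ref{lem:supports}, some fact $\alpha$ has a minimal support $D$ with $m<|D|\leq bm$. After renaming, $D$ and $\alpha$ are over $\Delta$. By minimality, $D$ is disjoint from $G$, so its facts have positive arity. Partition $D$ into nonempty sets $D_1,\dots,D_m$. Turn on the blocks $(j,\ell_j,f)$ with $f\in D_j$, and give distinct fresh values to the nulls of all other blocks. Make $g_\alpha$ true, and all other $g_{\alpha'}$ false. Make $d_{j,\alpha'}$ true iff $\alpha'\in\Sigma(G\cup(D\setminus D_j))$. The implications of Items~1, 2 and~4 hold by construction, and those of Item~5 hold because $D$ is minimal. The resulting supported solution contains $\alpha$, and so it satisfies $U$.

Membership in $\coNP$ follows from Theorem~\ref{thm:known}.
\end{proof}

\section{Connections with Other Work and Next Steps}

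The tractable case of Theorem~\ref{thm:main} is due in substance to Fagin, Kolaitis, Miller and Popa~\cite{FKMP}. What is new is that no other FO query escapes hardness. The lower bounds in~\cite{AD,FKMP,Madry,CGMT} are for particular queries, although they use settings that are more restricted than $\Set_\RR$. Arenas, Barcel\'o and Reutter~\cite{ABR} give a tractable extension of Datalog that captures unions of conjunctive queries with one inequality or one negated atom per disjunct. Their result concerns the classical semantics, for which we classify only the monotone queries.

For incomplete databases, Boolean combinations of conjunctive queries are tractable~\cite{GL}, also under EGDs~\cite{GLRS}. Universal queries are tractable for restricted schema mappings under the semantics of Hernich~\cite{Hernich} and of Onet~\cite{Onet}. Theorem~\ref{thm:bounded} follows the same general approach, which is to guess a small positive part of a counterexample, and extends it to supported solutions with target TGDs. Theorem~\ref{thm:unbounded} shows where this approach must stop for full TGDs. The hard query of \cite[Theorem~8]{CGMT} is described there as a Boolean combination of conjunctive queries. It has a negated atom under an existential quantifier, so it is not one in the sense used here, and there is no conflict with Theorem~\ref{thm:bounded}.

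The link between direct products and Horn formulas goes back to McKinsey~\cite{McKinsey}, and the last step of the proof of Theorem~\ref{thm:normal} is a standard argument of that kind. The principle behind Lemma~\ref{lem:square}, that an unavoidable disjunction causes $\coNP$-hardness, is familiar from ontology-mediated querying~\cite{LW}. Classes defined by dependencies have been characterized by closure properties in~\cite{MV,CKP}, where finite axiomatizability comes from an explicit locality assumption. In Theorem~\ref{thm:normal}, the corresponding bound~\eqref{eq:small} is derived from FO definability. A query that is preserved under homomorphisms is monotone and reflects squares, so~\eqref{eq:small} extends Rossman's theorem~\cite{Rossman} that such FO queries are positive. Monotonicity alone does not give this bound~\cite{AG}, and the preservation theorem for substructures and products fails for finite algebras~\cite{HJ}.

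Two questions remain open. The first is whether Theorem~\ref{thm:unbounded} has a counterpart for weakly-acyclic TGDs with existential variables, where a different ex-choice may shorten a long derivation. The second is which FO queries are tractable in all weakly-acyclic settings with bounded target TGDs. Theorem~\ref{thm:bounded} shows that they include $\Univ$, but we do not claim that this class is maximal.

\end{document}
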